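# Every Consistent Convex Surrogate Can Be Made Piecewise Linear in Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prediction problems with finitely many labels and decisions are usually solved by minimizing a convex surrogate loss over $d$ real-valued functions. Piecewise linear, or polyhedral, surrogates are attractive because their excess risk controls the excess target risk linearly. However, it has not been known whether they can work in low dimension whenever some convex surrogate can. Beyond the case $d=1$, the dimension of the known general constructions grows with the size of the problem. In this paper we show that any target loss with a consistent convex surrogate on $\mathbb R^d$ has a consistent polyhedral surrogate of dimension $O(d^{12})$. The bound does not depend on the number of labels or decisions. The given surrogate need not be differentiable or coercive, and its risk need not have a minimizer. Consequently, the least dimensions required for convex consistency, for a linear excess risk bound, and for polyhedral consistency are polynomially equivalent.

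## 1 Introduction

Classification, ranking and structured prediction all ask for one of finitely many decisions at each value of the covariates. Since the target loss is hard to minimize directly, one typically fits a function with values in $\mathbb R^d$ under a convex surrogate loss, and converts its output to a decision by a link. The surrogate is called consistent if driving its excess risk to zero does the same for the target [1, 2]. The prediction dimension $d$ is the number of functions to be fitted. Ramaswamy and Agarwal [3] initiated the study of its least possible value, and further lower bounds appear in [4, 5]. This value can be far below the rank of the loss matrix. For example, $n$-class classification with a reject option of cost at most $1/2$ has a consistent surrogate of dimension $\lceil\log_2 n\rceil$ [6].

Two kinds of surrogates are in common use: smooth losses such as the logistic loss, and polyhedral losses such as the hinge. Consistent polyhedral surrogates satisfy linear excess risk bounds, whereas sufficiently smooth and strongly convex ones satisfy only square-root bounds [7]. This raises a basic question: how many more dimensions can a polyhedral surrogate require than a general convex one?

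Finocchiaro, Frongillo and Waggoner [8, 9] showed that every finite target has a consistent polyhedral surrogate, of dimension linear in the number of labels. They also showed that a one-dimensional convex surrogate can always be replaced by a one-dimensional polyhedral one, and left the comparison open in higher dimensions. Later work gave consistency conditions for differentiable surrogates [10], and smooth surrogates with linear bounds whose dimension is governed by the rank of the loss [11]. For $d\ge2$, none of these results bounds the polyhedral dimension by any function of $d$.

We prove a polynomial bound for all finite targets and all convex surrogates on $\mathbb R^d$. Our building blocks are maxima of planes supporting the given loss. In binary problems, tangent lines were used in this way for the reject option [12] and for finitely many probability thresholds [13]. In higher dimensions, a fine approximation by tangent planes is not enough. The frequent labels may leave several decisions exactly tied, and labels of arbitrarily small probability then determine the answer. Any fixed approximation error can overwhelm them.

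We therefore build the surrogate in layers. Each layer sets aside a part of the label distribution on which its decision is guaranteed to be correct, and passes on a less degenerate remainder. After at most $2d+1$ layers nothing remains.

Section 2 states the main result and defines our measure of degeneracy. Section 3 constructs the surrogate. Section 4 derives the excess risk bound, and Section 5 discusses the scope of the result. All proofs are given in the Supplementary Materials.

## 2 Methodology

We first review surrogate consistency and state the main theorem. We then use convex duality to sort label distributions into $2d+1$ levels.

### 2.1 Surrogate Losses and Consistency

Let $\mathcal Y$ and $\mathcal R$ be finite sets of labels and decisions, and let $\ell:\mathcal R\to\mathbb R^{\mathcal Y}_+$ be the target loss. We write $\Delta$ for the probability simplex on $\mathcal Y$. For $p\in\mathbb R_+^{\mathcal Y}$, let $|p|$ be its total mass and let
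$$\gamma(p)=\operatorname*{argmin}_{r\in\mathcal R}\ p\cdot\ell(r)$$
be its set of Bayes decisions. A nonzero $p$ is normalized whenever it is treated as a point of $\Delta$. Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and all boxes are compact.

A *surrogate of dimension $d$* is a map $L:\mathbb R^d\to\mathbb R_+^{\mathcal Y}$ with convex coordinates $L_y$. It is *polyhedral* if each $L_y$ is a maximum of finitely many affine functions. Put $H(p)=\inf_u p\cdot L(u)$. A point $u$ is *$\varepsilon$-optimal* for $p$ if $p\cdot L(u)\le H(p)+\varepsilon|p|$.

The surrogate is *calibrated* with link $\psi:\mathbb R^d\to\mathcal R$ if for each $p$ there is $\varepsilon>0$ such that $\psi(u)\in\gamma(p)$ for every $\varepsilon$-optimal $u$. Calibration is the pointwise form of consistency [2, 3].

For a distribution of covariates and labels $(X,Y)$, let $\Delta R(g)$ be the excess of $\mathbb E\,\ell_Y(g(X))$ over its infimum among measurable rules. Let $\Delta Q_M(f)$ be the corresponding excess risk under a surrogate $M$.

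**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If $\ell$ has a calibrated surrogate of dimension $d\ge1$, then it has a calibrated polyhedral surrogate $M$ of dimension at most $C_0d^{12}$. Moreover, there are a link $\varphi$ and a constant $C$ such that*
$$\Delta R(\varphi\circ f)\le C\,\Delta Q_M(f)$$
*for every distribution of $(X,Y)$ and every measurable $f$.*

From now on we fix a calibrated pair $(L,\psi)$ of dimension $d$. We often use the following facts. If $p_n\to x$ in $\Delta$, then
$$p_n\ge(1-o(1))\,x,\qquad\text{and}\qquad\gamma(p_n)\subseteq\gamma(x)\ \text{ for large }n. \tag{1}$$
Since $L\ge0$, the first fact makes $H$ lower semicontinuous. As an infimum of linear functions it is also upper semicontinuous. By Dini's theorem, minimizing over a large box therefore approximates $H$ uniformly on $\Delta$.

### 2.2 Levels of Degeneracy

A *plane for $y$* is an affine function $A\le L_y$, and $g_A$ denotes its slope. A *combination* $\nu$ assigns positive weights to finitely many pairs $(y,A)$ of a label and a plane for it. Its *marginal* is the vector of total weights of the labels. It is *balanced* if $\sum\nu\,g_A=0$.

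A combination is a *dual solution at $x\in\Delta$* if its marginal is $x$ and $\sum\nu A$ is the constant function $H(x)$. It is *simple* if it has one plane for each label in $\operatorname{supp}x$. We define three linear spaces:

- $P(x)$ is spanned by the slopes in all dual solutions at $x$.
- $Q(x)\supseteq P(x)$ is spanned by the slopes in all balanced combinations with labels in $\operatorname{supp}x$.
- $V(x)$ is spanned by the vectors $\ell(j)-\ell(r)$ for $j,r\in\gamma(x)$, restricted to $\operatorname{supp}x$.

A pair $(y,A)$ *touches* along a sequence $(u_n)$ if $L_y(u_n)-A(u_n)\to0$. Part (b) below is a dual form of the argument behind the lower bounds of [3, 4].

**Lemma 1.**

*(a) Every $x\in\Delta$ has a simple dual solution. Each pair in a dual solution at $x$ touches along every minimizing sequence of $x\cdot L$.*

*(b) Suppose finitely many pairs touch along $(u_n)$, and $\psi(u_n)=r$ for all $n$. Then for each $j\in\mathcal R$ there is $\xi_j\in\mathbb R^d$ with $g_A\cdot\xi_j\le\ell_y(j)-\ell_y(r)$ for all these pairs.*

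*(c) There is an injective linear map $\xi_x:V(x)\to P(x)$ such that $g_A\cdot\xi_x(a)=a_y$ for every $a\in V(x)$ and every pair $(y,A)$ in any dual solution at $x$.*

We call $T(x)=\xi_x(V(x))$ the space of *tie directions*. Let $\rho(x)$ be the least dimension spanned by the slopes of a simple dual solution at $x$. Fix a solution $(A^x_y)$ attaining it, with slopes $g^x_y$. By Lemma 1(c), $\dim V(x)\le\rho(x)\le d$. Define
$$\operatorname{lev}(x)=2\rho(x)-\dim V(x),\qquad D_k=\{x\in\Delta:\operatorname{lev}(x)\le k\}.$$
Thus $D_{-1}=\emptyset$ and $D_{2d}=\Delta$. Low levels correspond to few independent slopes and many ties.

**Proposition 1.** *Let $x_n\to x$ in $\Delta$, where $B'=\operatorname{supp}x_n$, $\gamma(x_n)$ and $\rho(x_n)$ do not depend on $n$. Put $B=\operatorname{supp}x$. Then $\operatorname{lev}(x)\le\operatorname{lev}(x_n)$, and hence each $D_k$ is closed. If the levels are equal, then along a subsequence:*

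*(a) restriction to $B$ is an isomorphism from $V(x_n)$ to $V(x)$;*

*(b) for $y\in B'$, we have $g_y^{x_n}\in Q(x)$, and $A_y^{x_n}$ converges to a plane with slope $g_y\in P(x)$;*

*(c) $g_y\cdot\xi_x(a|_B)=a_y$ for all $a\in V(x_n)$ and $y\in B'$.*

Part (c) is what makes a finite construction possible. The slopes may vary over a continuum, but their limiting components along the tie directions are dictated by the finite target.

## 3 Piecewise Linear Surrogate Loss Functions

We first treat one level near a set on which the spaces above are under control. We then show that such a set can be located with few coordinates. Finally, we combine the local solutions into layers, and the layers into one surrogate.

### 3.1 Local Surrogates

Call a nonempty compact set $F\subseteq\Delta\setminus D_{k-1}$ *$k$-uniform* if the following holds. There are subspaces $T\subseteq P\subseteq Q$ and, for each label occurring in $F$, a probability distribution $\kappa_y$ on finitely many planes for $y$, such that every $x\in F$ satisfies:

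- **(U1)** $P(x)=P$ and $Q(x)=Q$.
- **(U2)** The combination $\nu_x(y,A)=x_y\kappa_y(A)$ is a dual solution at $x$, and its slopes span $P$.
- **(U3)** $T(x)\subseteq T$, with equality if $\operatorname{lev}(x)=k$.

A *piece* is a triple $(y,A,c)$, where $A$ is a plane for $y$ and $c\in\mathbb R^d$. It stands for the affine function $A(w)+c\cdot v$ of two new variables $w,v\in\mathbb R^d$. The first term approximates the value of $L$. The second enforces the ties of the target exactly.

**Proposition 2.** *For every $k$-uniform $F$ there are an open set $U\supseteq F$ in $\Delta$, a number $\varepsilon>0$, a cube $W\subset\mathbb R^d$, a set $\mathcal P$ of pieces, and a finite subset $\mathcal P_0$, with the following properties.*

**(P1)** *If $u$ is $\varepsilon$-optimal for a point of $U$, then some $w\in W$ satisfies $A(w)=A(u)$ for all pieces in $\mathcal P$.*

**(P2)** *Suppose $p\in U$, $u,v\in\mathbb R^d$, $w\in W$ and $z\in\mathbb R^{\mathcal Y}$ satisfy*
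$$z\ge L(u)-\varepsilon,\qquad p\cdot z\le H(p),\qquad z_y\ge A(w)+c\cdot v-\varepsilon\ \text{ on }\mathcal P_0 .$$
*Let $\nu$ put positive weights on finitely many pieces of $\mathcal P$, each satisfying $z_y\le A(w)+c\cdot v+\varepsilon$, with $\sum\nu c=0$. Then its marginal $x'$ satisfies $x'\cdot\ell(\psi(u))\le x'\cdot\ell(j)$ for all $j\in\gamma(p)$.*

**(P3)** *For each $\delta>0$ there is a finite set $\mathcal P'$, with $\mathcal P_0\subseteq\mathcal P'\subseteq\mathcal P$, such that*
$$\Lambda_y(w,v)=\max\big(\{-1\}\cup\{A(w)+c\cdot v:(y,A,c)\in\mathcal P'\}\big)$$
*satisfies $x\cdot\Lambda(w,v)\ge H(x)-\delta/4$ for all $x\in U$ of level $k$, all $w\in W$ and all $v$.*

Property (P2) says that mass assigned to the pieces cannot count against the decision $\psi(u)$. Property (P3) says that the pieces can absorb every nearby distribution of level $k$. Note that $U$ and $\varepsilon$ do not depend on $\delta$.

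### 3.2 Locating a Uniform Set

A *summary of dimension $m$* is a map $\bar s(p)=\operatorname{argmin}_s p\cdot J(s)$ on $\Delta$, where $J:\mathbb R^m\to\mathbb R^{\mathcal Y}$ is continuously differentiable and each $J_y(s)-\|s\|^2$ is convex. A summary is continuous, and
$$p\cdot J(s)-p\cdot J(\bar s(p))\ge\|s-\bar s(p)\|^2,\qquad\|\nabla(p\cdot J)(s)\|\ge2\|s-\bar s(p)\|. \tag{2}$$
Its *fibers in $Z$* are the nonempty sets $\{p\in Z:\bar s(p)=s\}$.

**Proposition 3.** *Let $Z\subseteq\Delta\setminus D_{k-1}$ be compact, and assign an open set $U_F\supseteq F$ to each $k$-uniform $F\subseteq Z$. There is a summary of dimension $m$, where*
$$m+1=(d^2+d+1)^2(d+1)(2d^3+1),$$
*each of whose fibers in $Z$ lies in a single $U_F$.*

We also need two standard facts. The first is the colored covering of dimension theory [14].

**Lemma 2.**

*(a) Given an open cover of a compact set in $\mathbb R^m$, there are finitely many continuous $\mu_i:\mathbb R^m\to[0,1]$, each compactly supported in a member of the cover, with $\max_i\mu_i=1$ near the set. They can be given $m+1$ colors so that functions of one color have disjoint supports.*

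*(b) Let $f(s,\omega)$ be continuous on a product of boxes and convex in $\omega$. For every $\iota>0$ and all large $K'$, there is a convex polyhedral $f'$ with $f-\iota\le f'(s,\omega)-K'\|s\|^2\le f$.*

### 3.3 Layers

Layer $k$ is built from a compact set $Z_k\subseteq\Delta$, a tolerance $\sigma_k>0$, and a summary $t_k$ such that
$$t_k(Z_k)\cap t_k(D_{k-1})=\emptyset. \tag{3}$$
We start with $Z_0=\Delta$, $\sigma_0=1$ and the summary of dimension zero. The index $k$ is omitted from the other objects of a layer when it is clear.

**Regions.** Choose a continuous $\chi$ with values in $[0,1]$ that equals $1$ near $t_k(Z_k)$ and whose compact support misses $t_k(D_{k-1})$. Apply Proposition 3 to $Z=t_k^{-1}(\operatorname{supp}\chi)$, with the open sets of Proposition 2, to obtain a summary $b$. Let $\bar s=(t_k,b)$. This is a summary whose loss $J$ is the sum of the two losses.

Cover $b(Z)$ by open sets whose preimages in $Z$ each lie in one $U_F$. Apply Lemma 2(a), and multiply the resulting functions by $\chi$. This gives finitely many functions $\mu_i(s)$ in $m+1$ colors. Each comes with data $U_i,\varepsilon_i,W_i,\mathcal P_i$ from Proposition 2. By compactness, some $\eta>0$ satisfies:

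- **(L1)** If $\mu_i(s)>0$ and $\|\bar s(q)-s\|\le\eta$, then $q\in U_i\setminus D_{k-1}$.
- **(L2)** If $p\in Z_k$ and $\|\bar s(p)-s\|\le\eta$, then for some $i$ we have $\mu_i(s)=1$, and $\mu_i\ge1/2$ within distance $\eta$ of $s$.

**Constants.** Let $s$ range over a box containing $\bar s(\Delta)$ and a point where all $\mu_i$ vanish. For $\omega\in[-\beta,\beta]^{\dim\bar s}$, define
$$\alpha_y(s,\omega)=\eta\|\omega\|-\omega\cdot\nabla J_y(s).$$
This term will keep a distribution close to the fiber selected by $s$. Choose $\beta$, $\delta$ and $\sigma=\sigma_{k+1}$ positive and so small that
$$\lambda:=2\max|\alpha|+2\delta+\sigma\le\min\{\sigma_k,\ \min_i\varepsilon_i/3\},\qquad\delta\le\beta\eta/12,\qquad\sigma\le\delta/4. \tag{4}$$
Take $\mathcal P_i'$ and $\Lambda^i$ from (P3). We identify each $W_i$ with $[-1,1]^d$ by rescaling, and continue to write $A(w)$.

For each color, consider the polytope of probability weights $\nu$ on the pieces of that color with $\sum\nu c=0$. Let $\nu_{\min}$ be the least positive coordinate of a vertex of any of these polytopes. Choose $K>(1+\max|A(w)|)/\nu_{\min}$, and put $\pi_i(s)=-K(1-\mu_i(s))$. This term switches off region $i$ where $\mu_i$ vanishes.

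**Polyhedral form.** Let $\phi\ge\|s\|^2$ and $\hat J_y$ be convex polyhedral approximations to $\|s\|^2$ and $J_y-\|s\|^2$ on the box. Introduce a scalar $h$ with $\phi(s)\le h\le\max\phi$, and set $E_y(s,h)=\hat J_y(s)+h$.

For each $f$ among the $\alpha_y$ and $\pi_i$, apply Lemma 2(b) with $\iota=\sigma/2$, and put $\hat f=\max\{f'-K'h,\ \min f\}$. Then $\hat f$ is jointly convex and polyhedral, and $\min f\le\hat f\le f$. Call $(s,h)$ *accurate for $p\in\Delta$* if
$$\|\nabla(p\cdot J)(s)\|\le\eta/2\qquad\text{and}\qquad\hat f\ge f-\sigma\ \text{ for all these }f\text{ and all }\omega .$$
By (2), we can choose $\phi$ and $\hat J$ precise enough, and $\zeta>0$ small enough, that
$$p\cdot E(s,h)\le\min p\cdot E+\zeta\quad\Longrightarrow\quad(s,h)\text{ is accurate for }p. \tag{5}$$

The layer transforms a vector $z\in\mathbb R^{\mathcal Y}$ into
$$\Phi_k(z)_y=\hat\alpha_y(\omega)+\max\Big\{z_y+\hat\alpha_y(\omega')-2\delta,\ \ \max_i\max_{(y,A,c)\in\mathcal P_i'}\big[A(w_{[i]})+c\cdot v_{[i]}+\hat\pi_i-\delta\big]\Big\}, \tag{6}$$
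where $[i]$ is the color of $i$ and the arguments $(s,h)$ are suppressed. We call $(s,h)$ the *shared* variables of the layer. The variables $\omega,\omega'$, and one pair $(w,v)\in[-1,1]^d\times\mathbb R^d$ for each color, are *private*.

**The next set.** Let $H_i(q)=\min_{w,v}q\cdot\Lambda^i(w,v)$. Let $\hat H(q)$ be the minimum of $q\cdot L$ over a box so large that $\hat H\le H+\delta/8$ on $\Delta$. Define
$$Z_{k+1}=\{q\in\Delta:\ \mu_i(\bar s(q))\ge\tfrac12\ \text{ and }\ H_i(q)\le\hat H(q)-\delta/2\ \text{ for some }i\}.$$

**Lemma 3.** *The set $Z_{k+1}$ is compact, and (3) holds at $k+1$ for a summary of dimension $\dim t_k+O(dm)$.*

Since $D_{2d}=\Delta$, we reach $Z_N=\emptyset$ for some $N\le2d+1$. We stop there, with layers $0,\dots,N-1$.

### 3.4 The Surrogate

The shared variables $(s^j,h^j)$ of layer $j$ must be determined by the mass that reaches that layer, however small it is. For this purpose we use $N+1$ *copies*. For $j=0,\dots,N$, copy $j$ is the loss $M^j=z_0$ given by
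$$z_j=\hat L(u^j)+\tau E^j(s^j,h^j),\qquad z_k=\Phi_k(z_{k+1})\quad(k<j).$$
Here $E^j$ is the function $E$ of layer $j$, $E^N=0$, and $\hat L$ is a polyhedral approximation to $L$. Each copy has its own $u^j$, which ranges over a box, and its own private variables in each layer. The shared variables are common to all copies.

Choose the box to contain a $\sigma_N/4$-optimal point for every $p$. Then choose $\hat L$ and $\tau>0$ so that always $\|z_j-L(u^j)\|_\infty\le\sigma_N/4$. By (4) and (6), every copy satisfies, at all values of its variables,
$$z_k\ge L(u^j)-\lambda_k\ge L(u^j)-\sigma_k\qquad(k<j). \tag{7}$$
Finally, take $\vartheta\in(0,1)$ with $2\vartheta/(1-\vartheta)\le\tau\min_k\zeta_k$, and define
$$M=\sum_{j=0}^N\vartheta^jM^j .$$
Each coordinate of $M$ is formed from convex polyhedral functions by sums and maxima. It is therefore convex and polyhedral, and it is bounded below by (7).

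**Theorem 2.** *For every $p\in\Delta$, every minimizer of $p\cdot M$ satisfies $\psi(u^N)\in\gamma(p)$.*

We have $m=O(d^8)$, so by Lemma 3 each $\bar s$ has dimension $O(d^{10})$. One occurrence of a layer thus uses $O(d^{10})$ variables. There are $O(d^2)$ occurrences, which gives dimension $O(d^{12})$.

The variables range over a polyhedron. To remove this restriction, extend $M$ by its defining formula, and add to every coordinate a multiple of the $\ell_1$-distance to the polyhedron, with multiplier exceeding the Lipschitz constant of $M$. This leaves the minimizers unchanged. After adding a constant, $M$ is a polyhedral surrogate in the sense of Section 2.1.

## 4 Statistical Properties

Theorem 2 concerns exact minimizers. For polyhedral losses this is sufficient, by the link construction of [9] and the excess risk bound of [7]. We state the combined result and include a short proof.

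**Proposition 4.** *Let $M$ be a polyhedral surrogate. Suppose some link sends every minimizer of $p\cdot M$ into $\gamma(p)$, for all $p\in\Delta$. Then $M$ is calibrated with a link $\varphi$ for which $\Delta R(\varphi\circ f)\le C\,\Delta Q_M(f)$, where $C$ depends only on $M$ and $\ell$.*

Theorem 1 follows from Theorem 2, the dimension count above, and Proposition 4.

Let $d_{\rm cvx}(\ell)$ be the least positive dimension of a calibrated surrogate for $\ell$. Define $d_{\rm lin}(\ell)$ by also requiring a linear excess risk bound, and $d_{\rm poly}(\ell)$ by also requiring the surrogate to be polyhedral.

**Corollary 1.** *For every finite target loss,*
$$d_{\rm cvx}(\ell)\le d_{\rm lin}(\ell)\le d_{\rm poly}(\ell)\le C_0\,d_{\rm cvx}(\ell)^{12}.$$

In particular, a family of problems has convex surrogates of bounded, polylogarithmic or polynomial dimension exactly when it has polyhedral surrogates of that kind. Also, a lower bound $D$ proved for polyhedral surrogates yields a lower bound of order $D^{1/12}$ for all convex surrogates.

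## 5 Discussion

We have shown that restricting a consistent surrogate to be piecewise linear, or to have a linear excess risk bound, costs at most a polynomial in the prediction dimension. Labels can occur at arbitrarily many scales of probability, but the number of layers is controlled by the ranks of the slopes and ties, and these are at most $d$.

The result has several limits. We have not optimized the exponent, and we do not claim that the dimension can be preserved exactly. The construction uses compactness, so it does not bound the number of affine pieces or the constant $C$, and it is not an efficient algorithm. The surrogate $M$ is calibrated for $\ell$, but need not embed $\ell$ in the stricter sense of [8]. Finally, as in [9], our surrogates are finite on all of $\mathbb R^d$. The definition in [3] also permits losses on a proper convex subset, which we have not treated.

---

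# SUPPLEMENTARY MATERIALS

## S1 Proof of Lemma 1

(a) For finitely many finite convex functions $f_y$ on $\mathbb R^d$, the conjugates satisfy $(\sum f_y)^*(0)=\min\{\sum f_y^*(g_y):\sum g_y=0\}$, and the minimum is attained [15, Theorem 16.4]. Taking $f_y=x_yL_y$ for $y\in\operatorname{supp}x$ gives a simple dual solution. For any dual solution $\nu$,
$$x\cdot L(u)-H(x)=\sum\nu\,(L_y(u)-A(u)).$$
All terms on the right are nonnegative, which proves the second claim.

(b) If no $\xi_j$ exists, Farkas' lemma gives a balanced combination of these pairs whose marginal $x$ satisfies $x\cdot(\ell(j)-\ell(r))<0$. The function $\sum\nu A$ is a constant, at most $H(x)$, and $x\cdot L(u_n)$ converges to it. Thus $(u_n)$ is minimizing for $x$. Calibration gives $r\in\gamma(x)$, a contradiction.

(c) Averages of dual solutions are dual solutions, so there is one, $\nu$, whose slopes span $P(x)$. Take a minimizing sequence with constant link $r\in\gamma(x)$, and apply (b). For $j\in\gamma(x)$, both sides of the inequalities have $\nu$-average zero, so all are equalities.

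By linearity and projection, each $a\in V(x)$ has a vector $\xi\in P(x)$ with $g_A\cdot\xi=a_y$ on the pairs of $\nu$. It is unique because the slopes span $P(x)$, and it determines $a$. For another dual solution $\nu'$, repeat the argument with $(\nu+\nu')/2$. Uniqueness shows that the same vector works. ∎

## S2 Proof of Proposition 1

**Lemma S1.** *Let $p_n\to x$ in $\Delta$, and let $A^n_y$ be planes with $\liminf_n\sum_yp_{n,y}A_y^n(w)\ge H(x)$ for every $w$. Then the planes with $y\in\operatorname{supp}x$ have bounded coefficients, and every joint limit of them is a simple dual solution at $x$.*

*Proof.* Fix $w$. Each $A^n_y(w)$ is at most $L_y(w)$, and their weighted sum is bounded below. Hence $A_y^n(w)$ is bounded whenever $x_y>0$. The remaining labels contribute at most $o(1)$, so any limit satisfies $H(x)\le\sum x_yA_y\le x\cdot L$ everywhere. An affine function bounded below is constant, and this constant must be $H(x)$. ∎

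Let $G^n$ be the matrix with columns $g_y^{x_n}$, $y\in B'$, and let $\rho'$ be its rank. By Lemma S1, along a subsequence the planes for $y\in B$ converge to a dual solution at $x$, with slope matrix $G_B$. For large $n$,
$$\rho(x)\le\operatorname{rank}G_B\le\operatorname{rank}G_B^n\le\rho' .$$
By (1), restriction maps $V(x_n)$ into $V(x)$. By Lemma 1(c), $V(x_n)$ lies in the row space of $G^n$. The kernel of the restriction therefore has dimension at most $\rho'-\rho(x)$, and
$$\operatorname{lev}(x)\le\rho(x)+\rho'-\dim V(x_n)\le\operatorname{lev}(x_n).$$

Suppose the levels are equal. Then all four ranks above coincide, and $\dim V(x)=\dim V(x_n)$. This proves (a).

The columns of $G_B^n$ now span those of $G^n$. Since $G^n_B\to G_B$ with constant rank, the pseudoinverses $(G_B^n)^+$ are bounded. Also $G^n_Bx\to0$. So for large $n$, the vector $x-(G_B^n)^+G_B^nx$ is positive on $B$ and lies in the kernel of $G_B^n$. It defines a balanced combination, and therefore all columns of $G^n$ lie in $Q(x)$.

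We next bound the planes for $y\in B'\setminus B$. By Lemma 1(a), choose $u_n$ with $L_y(u_n)-A_y^{x_n}(u_n)\le1$ for all $y\in B'$. Then $u_n$ is $1$-optimal for $x_n$. For $y\in B$ it follows that $L_y(u_n)$, and hence $g_y^{x_n}\cdot u_n$, is bounded. So the projection $w_n$ of $u_n$ onto the column space of $G^n$ is bounded.

For every $y\in B'$ we have $A_y^{x_n}(w_n)=A_y^{x_n}(u_n)\ge-1$, while $A_y^{x_n}\le L_y$ on the unit ball around $w_n$. This bounds the coefficients. Pass to a limit, with slope matrix $G$. Its rank is $\rho'=\operatorname{rank}G_B$, so its columns lie in $P(x)$. This proves (b).

Finally, the row spaces of $G^n$ converge to that of $G$, which therefore contains the fixed space $V(x_n)$. The vectors $a$ and $(g_y\cdot\xi_x(a|_B))_{y\in B'}$ both lie in this row space, and they agree on $B$ by Lemma 1(c). Restriction to $B$ is injective on the row space, so they are equal. ∎

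## S3 Proof of Proposition 2

**The pieces.** Let $\mathcal P_0$ consist of the triples $(y,A,\operatorname{proj}_Tg_A)$ with $\kappa_y(A)>0$.

Consider $x\in F$ of level $k$, and $x'\in\Delta$ for which restriction is an isomorphism $V(x')\to V(x)$. Since $T(x)=T$, there are unique vectors $c_y\in T$, for $y\in\operatorname{supp}x'$, with
$$c_y\cdot\xi_x(a|_{\operatorname{supp}x})=a_y\qquad\text{for all }a\in V(x').$$
Call $(c_y)$ a *candidate* for $x'$. It satisfies $\sum x'_yc_y=0$, because $x'\cdot a=0$ on $V(x')$. By (U2), the map $\xi_x$ depends only on $\operatorname{supp}x$ and $\gamma(x)$. Hence there are only finitely many candidates in total.

For each $x'$ of level $k$, let $(c_y^{x'})$ be a candidate nearest to $(\operatorname{proj}_Tg_y^{x'})$, or zero if there is none. Let $U_\varepsilon$ be the open $\varepsilon$-neighborhood of $F$. Let $\mathcal P_\varepsilon$ consist of $\mathcal P_0$ and all $(y,A_y^{x'},c_y^{x'})$ with $x'\in U_\varepsilon$ of level $k$.

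If such points $x'$ converge to $x\in F$, then $x\in D_k\setminus D_{k-1}$, so the equality case of Proposition 1 applies along a subsequence. Its part (c) says that the limit of $(\operatorname{proj}_Tg_y^{x'})$ is itself a candidate. We obtain two facts.

- **(F1)** For small $\varepsilon$, the planes in $\mathcal P_\varepsilon$ have bounded coefficients and slopes in $Q$.
- **(F2)** If $\varepsilon_n\to0$, any sequence of pieces from $\mathcal P_{\varepsilon_n}$ has a subsequence $(y,A_n,c)$ with $y,c$ fixed, $A_n\to A$, $g_A\in P$ and $c=\operatorname{proj}_Tg_A$.

We show that $U=U_\varepsilon$ and $\mathcal P=\mathcal P_\varepsilon$ work for small $\varepsilon$.

**Property (P1).** Suppose $p_n\to x\in F$ and $u_n$ is $1$-optimal for $p_n$. Then $L_y(u_n)$ is bounded for $y\in\operatorname{supp}x$. In any balanced combination on these labels, each $g_A\cdot u_n$ is bounded above and their weighted sum is zero. So each is bounded, and $\operatorname{proj}_Qu_n$ is bounded.

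By compactness of $F$, one cube $W$ contains $\operatorname{proj}_Qu$ for all $1$-optimal points $u$ of all $p$ near $F$. By (F1), we may take $w=\operatorname{proj}_Qu$.

**Property (P3).** For $x\in U$ of level $k$, we have $\sum_yx_y(A^x_y(w)+c^x_y\cdot v)=H(x)$ identically. There are finitely many pairs $(y,c)$, and the planes are bounded. So a finite subset of $\mathcal P$ approximates each piece by one with the same $y,c$ and a plane within $\delta/4$ on $W$. Add $\mathcal P_0$ to this subset.

**Property (P2).** Suppose it fails for a sequence $\varepsilon_n\to0$, with data $p_n,u_n,w_n,v_n,z_n,\nu_n,j_n$. All vectors $c$ lie in $T$, so we may assume $v_n\in T$. Decomposing $\nu_n$ into extreme rays of the cone $\{\nu\ge0:\sum\nu c=0\}$, we may assume that it uses at most $d+1$ pieces. Pass to a subsequence on which $p_n\to x\in F$, $\psi(u_n)=r$, $j_n=j$, and these pieces behave as in (F2).

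By (1) and $z_n\ge-\varepsilon_n$, we have $\limsup x\cdot z_n\le H(x)$. For each pair $(y,A)$ of $\nu_x$, the two quantities
$$z_{n,y}+\varepsilon_n-A(w_n+v_n)\qquad\text{and}\qquad z_{n,y}+\varepsilon_n-A(u_n)$$
are nonnegative, and the second is at least $L_y(u_n)-A(u_n)$. Both have $\nu_x$-average $x\cdot z_n+\varepsilon_n-H(x)$, so both tend to zero. Thus the pairs of $\nu_x$ touch along $(u_n)$. Since their slopes span $P$,
$$\operatorname{proj}_P(w_n+v_n-u_n)\to0 .$$

Now let $(y,A_n,c)$ be a piece of $\nu_n$, with limit plane $A$. Since $w_n$ is bounded, (F2) gives
$$L_y(u_n)\le A_n(w_n)+c\cdot v_n+2\varepsilon_n=A(w_n+v_n)+o(1)=A(u_n)+o(1).$$
So $(y,A)$ also touches along $(u_n)$.

Apply Lemma 1(b) to these limit pairs together with those of $\nu_x$. All slopes lie in $P$, so we may take $\xi_j\in P$. Calibration gives $r\in\gamma(x)$, and (1) gives $j\in\gamma(x)$. The inequalities on $\nu_x$ are therefore equalities, and $\xi_j\in T(x)\subseteq T$. For every piece of $\nu_n$ we now have the exact inequality
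$$c\cdot\xi_j=g_A\cdot\xi_j\le\ell_y(j)-\ell_y(r).$$
Summing against $\nu_n$ makes the left side zero. This contradicts the assumed failure. ∎

## S4 Proof of Lemma 2

(a) Take a fine grid of cubes and its $m+1$ diagonal translates by multiples of $1/(m+1)$ of the mesh. Each coordinate of a point is close to the grid hyperplanes of at most one translate. So every point lies well inside a cube of some translate. Use cutoff functions supported in the interiors of the cubes near the compact set, and color them by translate.

(b) By uniform continuity, for large $K'$ we have $f(s_0,\omega)-\iota/3-K'\|s-s_0\|^2\le f(s,\omega)$ for all arguments. Given $(s_0,\omega_0)$, take an affine $a\le f(s_0,\cdot)$ with $a(\omega_0)\ge f(s_0,\omega_0)-\iota/3$. The function $a(\omega)-\iota/3-K'\|s-s_0\|^2$ is at most $f$ everywhere and exceeds $f-\iota$ near $(s_0,\omega_0)$. It is an affine function minus $K'\|s\|^2$. Take the maximum over a finite subcover. ∎

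## S5 Proof of Proposition 3

### S5.1 Cascades

A *cascade* is a finite sequence of continuous maps $f_i(s_1,\dots,s_i)\in\mathbb R^{\mathcal Y}$, each convex in its last argument, where each $s_i$ ranges over a box. An *outcome for $p$* is a sequence in which each $s_i$ minimizes $p\cdot f_i(s_1,\dots,s_{i-1},\cdot)$. The dimension is the total number of coordinates. A *fiber in $Z$* is a nonempty set consisting of all $p\in Z$ that admit a given outcome.

A summary is a cascade with one step. A cascade can also record the $p$-mean of any continuous function of the label and the earlier variables, by a least squares step.

**Lemma S2.** *Let $Z$ be compact and let $\mathcal U$ be a family of open sets. If each fiber in $Z$ of a cascade lies in a member of $\mathcal U$, then the same is true for some summary of the same dimension.*

*Proof.* We construct uniformly bounded summaries $\bar s_n$ such that $p_n\to p$ and $\bar s_n(p_n)\to s$ imply that $s$ is an outcome for $p$. We use induction on the number of steps, starting from the empty cascade.

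Let $J^n$ be the losses for the earlier steps, and let $f(s,\omega)$, $\omega\in\Omega$, be the last step. Extend $f$ to a larger box in $s$ by nearest-point projection. Apply Lemma 2(b) to each coordinate with $\iota=1/n$, and consider
$$C\,J^n(s)-K'\|s\|^2+f'(s,\omega)+C\operatorname{dist}(\omega,\Omega)^2+\|\omega\|^2/n .$$
For large $C$ this is strongly convex. As $C\to\infty$, uniformly in $p$, its minimizer approaches a point $(\bar s_n(p),\omega)$ where $\omega\in\Omega$ minimizes $p\cdot f(\bar s_n(p),\cdot)$ to within $O(1/n)$. Fix $C$ large, mollify with a narrow kernel, and rescale the loss. This completes the induction.

Suppose each $\bar s_n$ has a fiber in $Z$, with value $s_n$, lying in no member of $\mathcal U$. Pass to a limit $s$, whose fiber under the cascade lies in some $U\in\mathcal U$. Points of the chosen fibers outside $U$ then accumulate in the fiber of $s$, which is impossible. ∎

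Call a family $\mathcal F$ of compact subsets of $Z$ *$m$-locatable in $Z$* if, for every choice of open sets $U_F\supseteq F$, some cascade of dimension $m$ has each fiber in $Z$ inside one $U_F$. The last paragraph of the proof above also gives the following criterion.

> **(∗)** It suffices to give a sequence of cascades of dimension $m$ such that every sequence of fibers, one from each cascade, has a subsequence whose accumulation points all lie in a single $F\in\mathcal F$.

**Lemma S3.** *If $\mathcal F$ is $m$-locatable in $Z$, and $\mathcal F_F$ is $m'$-locatable in $F$ for each $F\in\mathcal F$, then $\bigcup_F\mathcal F_F$ is $m''$-locatable in $Z$, where $m''+1=(m+1)(m'+1)$.*

*Proof.* Fix open sets for the final family. For each $F$, Lemma S2 gives a summary, with loss $J^F$, whose fibers in $F$ lie in these sets. By compactness, the same holds for its fibers in some open $U_F\supseteq F$.

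Take a summary whose fibers in $Z$ lie in the sets $U_F$. Each of its values on $Z$ has a neighborhood whose preimage in $Z$ lies in one $U_F$. Lemma 2(a) gives functions $\mu_i$, attached to sets $F_i$.

First compute this summary $s$. Then minimize the loss $\sum_i\mu_i(s)J^{F_i}(s'_{[i]})$ over a large box, with one vector $s'\in\mathbb R^{m'}$ for each color. For some $i$ we have $\mu_i(s)=1$. The resulting fiber lies in a fiber of $J^{F_i}$ in $U_{F_i}$, as required. ∎

For the next lemma, let $\mathcal G_y\subset\mathbb R^d$ be finite nonempty sets. A *balanced splitting* of $x$ is a family of distributions $\kappa_y$ on $\mathcal G_y$ with $\sum x_y\kappa_y(g)g=0$. It *uses* the pairs $(y,g)$ with $x_y\kappa_y(g)>0$. The proof relies on the familiar maximal support property of limits of exponential families [16].

**Lemma S4.** *Suppose every point of the compact set $Z$ has a balanced splitting. There is a $(d^2+d)$-locatable family of sets of the form*
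$$F_{\kappa,\Sigma}=\Big\{x\in Z:\ \sum x_y\kappa_y(g)g=0,\ \ \sum x_y\kappa_y(g)gg^\top=\Sigma\Big\}$$
*such that, at each $x\in F_{\kappa,\Sigma}$, the splitting $\kappa$ uses every pair used by any balanced splitting of $x$.*

*Proof.* Put $f_y(w)=\log\sum_{g\in\mathcal G_y}e^{g\cdot w}$ and $\kappa_y^w(g)=e^{g\cdot w-f_y(w)}$. We let $\kappa$ range over the closure of $\{\kappa^w\}$.

The $n$-th cascade minimizes $p\cdot f(w)+\|w\|^2/n$, over a box containing all unconstrained minimizers. It then records $\sum p_y\kappa^w_y(g)gg^\top$. A balanced splitting shows that $p\cdot f\ge0$ for $p\in Z$, so $\|w\|=O(\sqrt n)$. Stationarity gives $\sum p_y\kappa_y^w(g)g=-2w/n\to0$. Passing to limits of $\kappa^w$ and of the recorded matrix verifies (∗).

For every balanced splitting $\kappa'$ of $x$ and every $w$,
$$\sum x_y\kappa'_y(g)\log\kappa_y^w(g)=-x\cdot f(w).$$
Let $\kappa^w\to\kappa$ and $x\in F_{\kappa,\Sigma}$. The left side stays bounded for $\kappa'=\kappa$, hence for every $\kappa'$. Its terms are nonpositive, so $\kappa'$ uses no pair on which $\kappa$ vanishes. ∎

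### S5.2 Four Refinements

Starting from $Z$, we refine the current compact set $F$ four times. The dimensions will be $d^2+d$, $d$, $d^2+d$ and $2d^3$, so Lemma S3 gives the stated value of $m$. Empty sets are discarded.

**First refinement: fixing $Q$.** For each possible support, choose a balanced combination whose slopes span the corresponding space $Q(x)$. Let $\mathcal G_y$ contain all slopes so chosen for $y$, together with the slope $0$ of the zero plane.

Any balanced splitting of $x$ uses only slopes in $Q(x)$. Conversely, a small multiple of the chosen combination, padded with zero planes, is a balanced splitting of $x$. By Lemma S4, $Q(x)=\operatorname{range}\Sigma$ on each $F_{\kappa,\Sigma}$.

**Second refinement: a common touching sequence.** We locate sets of the form
$$\Big\{x\in F:\ \operatorname{supp}x\subseteq\mathcal Y_0,\ \ \sum x_yg_{A_y}=0\Big\}, \tag{S1}$$
where the pairs $(y,A_y)$, $y\in\mathcal Y_0$, all touch along one sequence.

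The $n$-th cascade minimizes $p\cdot L^n(u)+\|u\|^2/n$. Here $L^n$ is a Moreau envelope of $L$, so it is differentiable and convex with $0\le L^n\le L$. The minimizers have norm $O(\sqrt n)$, and we choose $L^n$ within $1/n$ of $L$ on a box containing them.

Given outcomes $u_n$, let $A_y^n$ be the tangent plane of $L^n_y$ at $u_n$. It is a plane for $y$. Pass to a subsequence on which each $A_y^n$ either diverges in norm or converges to some $A_y$, and in the latter case $L_y(u_n)-A_y(u_n)$ converges in $[0,\infty]$. Let $\mathcal Y_0$ be the set of labels for which this last limit is zero.

Suppose points $p_n$ of the fibers converge to $x$ along a further subsequence. By stationarity,
$$\sum_yp_{n,y}A_y^n(w)=p_n\cdot L^n(u_n)-\tfrac2nu_n\cdot(w-u_n)\ge H(p_n)-o(1).$$
By Lemma S1, the planes $A_y$ on $\operatorname{supp}x$ exist and form a dual solution. Also $\limsup p_n\cdot L(u_n)\le x\cdot L(w)$ for every $w$, so $(u_n)$ is minimizing for $x$ by (1). Lemma 1(a) now places $x$ in the set (S1). This verifies (∗).

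On such a set, $(A_y)$ is a dual solution and $(u_n)$ is a minimizing sequence at every point.

**Third refinement: fixing $P$ and $\kappa$.** Suppose $x,x'\in F$ have the same support, and $\nu'$ is a dual solution at $x'$. For small $\epsilon$, add to $\epsilon\nu'$ the weights $x_y-\epsilon x'_y$ on the planes $A_y$. The result is a dual solution at $x$. Hence $P(x)$ depends only on the support of $x\in F$.

For each support occurring in $F$, choose one point and a dual solution there whose slopes span this space. Let $\mathcal G_y$ consist of the slopes of these planes for $y$ and of $A_y$. For labels not occurring in $F$, take $\mathcal G_y=\{0\}$.

All the chosen planes touch along $(u_n)$, so every balanced splitting of $x\in F$ gives a dual solution. By the preceding construction, one such splitting spans $P(x)$. Lemma S4 therefore yields sets satisfying (U1) and (U2), with $P=\operatorname{range}\Sigma$.

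**Fourth refinement: finding $T$.** We find the tie directions by repeated linear optimization, as in the construction of a spanner [17].

Pass to a subsequence with $\psi(u_n)=r$, and put $a^j=\ell(j)-\ell(r)$. Lemma 1(b) gives vectors $\xi_j\in P$ with $g_A\cdot\xi_j\le a^j_y$ on all pairs of all $\nu_x$, $x\in F$. If $j\in\gamma(x)$, equality holds on $\nu_x$. Thus $T(x)=\operatorname{span}\{\xi_j:j\in\gamma(x)\}$.

For small $\theta\in\mathbb R^d$, define $x_y^\theta=x_y\sum_A\kappa_y(A)(1+\theta\cdot g_A)$. Then
$$x^\theta\cdot a^j\ge\theta^\top\Sigma\xi_j,\qquad\text{with equality if }j\in\gamma(x). \tag{S2}$$

Consider a search with rounds $i=0,\dots,d-1$. At the start of round $i$, form a matrix $\Pi_i$ by summing over all choices of $i$ of the vectors found so far. Each choice contributes its Gram determinant times the projector onto its orthogonal complement. Thus $\Pi_0=I$, and $\Pi_i$ is continuous in the vectors. If their span has dimension exactly $i$, then $\Pi_i$ is a positive multiple of the projector onto its complement.

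For each of the $2d$ signed coordinate vectors $e$, put $\theta=\epsilon\Sigma^+\Pi_ie$, and find an arbitrary vector in $\operatorname{conv}\{\xi_j:j\in\gamma(x^\theta)\}$. Here $\epsilon>0$ is a small constant. By (S2), the vector $\xi$ found satisfies $e\cdot\Pi_i\xi\le e\cdot\Pi_i\xi_j$ for all $j\in\gamma(x)$. Consequently:

> **(†)** If the span before round $i$ has dimension $i$ and does not contain $T(x)$, then round $i$ enlarges it.

By (1) and Proposition 1(a), $T(x)$ is locally constant on the compact set $F\cap D_k$. Cover this set by neighborhoods of its points $x'$ in which $\gamma\subseteq\gamma(x')$ and in which $T$ is constant on $F\cap D_k$. Take $\epsilon$ so small that $\|x^\theta-x\|$ is always below a Lebesgue number of this cover.

Then for $x\in F\cap D_k$, all vectors found lie in $T(x)$. By (†), their span equals $T(x)$ after $\dim T(x)$ rounds. If another $\tilde x\in F$ admits the same list of vectors, then (†) in round $\dim T(x)$ shows that $T(\tilde x)\subseteq T(x)$. When $\dim T(x)=d$, this inclusion is automatic.

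The points of $F$ admitting a given list form a compact set, by (1). If this set meets $D_k$, take $T$ to be the span of the list. Otherwise take $T=P$. In both cases (U3) holds, and the set is $k$-uniform.

It remains to locate these sets. By a partition of unity, choose a continuous map $\bar\xi_n$ on $[-n,n]^d$ such that $\bar\xi_n(u)$ is a convex combination of vectors $\xi_{\psi(u')}$ with $\|L(u')-L(u)\|_\infty\le1/n$. The $n$-th cascade runs the search by minimizing $p^\theta\cdot L(u)$ over this box and using $\bar\xi_n(u)$ as the vector found. Its dimension is $2d^3$.

Given outcomes, pass to a subsequence on which the lists converge. The tilts $\theta$ then converge as well. If points of the fibers converge to $x$, the points $u'$ involved in each step form minimizing sequences for the limiting $x^\theta$, by (1). Calibration shows that $x$ admits the limiting list. This verifies (∗). ∎

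## S6 Proof of Lemma 3

Each $\Lambda^i$ is polyhedral and bounded below, so a finite set contains a minimizer of $q\cdot\Lambda^i$ for every $q$. Thus $H_i$ is continuous and $Z_{k+1}$ is compact.

Let $q\in Z_{k+1}$, with witness $i$. By (L1), $q\in U_i\setminus D_{k-1}$. If $q$ had level $k$, then (P3) would give $H_i(q)\ge\hat H(q)-3\delta/8$, a contradiction. So $Z_{k+1}\cap D_k=\emptyset$.

Consider the following cascade. It first computes $s=\bar s(q)$. For each color, it minimizes the loss $\sum_i\mu_i(s)\Lambda^i(w,v)$, summed over that color, on a large box, and records the minimum. Finally it minimizes $L$ over the box defining $\hat H$ and records $\hat H(q)$. Its dimension is
$$\dim t_k+m+(m+1)(2d+1)+d+1.$$
The outcome determines whether $q\in Z_{k+1}$. So each fiber lies in one of the open sets $\Delta\setminus Z_{k+1}$ and $\Delta\setminus D_k$. Lemma S2 gives $t_{k+1}$. ∎

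## S7 Proof of Theorem 2

Fix $p\in\Delta$ and a minimizer of $p\cdot M$. We call its coordinates the *actual* values.

### S7.1 Flows

A *flow* in copy $j$ consists of nonnegative vectors $p=p_0,p_1,\dots,p_j$ and nonnegative weights $\nu_k$ on the pieces of layer $k$, such that $p_k-p_{k+1}$ is the marginal of $\nu_k$. Writing each maximum in (6) as a maximum of averages shows that $p\cdot M^j$ is the maximum, over flows, of
$$\sum_{k<j}\Big\{p_k\cdot\hat\alpha(\omega_k)+p_{k+1}\cdot(\hat\alpha(\omega_k')-2\delta_k)+\sum\nu_k\big(A(w)+c\cdot v+\hat\pi_i-\delta_k\big)\Big\}+p_j\cdot z_j. \tag{S3}$$

Hold the shared variables of layers $k<j$ at their actual values. A flow is *tight* for given values of the other variables if it attains this maximum and those values minimize (S3) for that flow. By linear programming duality, every minimizer of $p\cdot M^j$ has a tight flow.

For a tight flow, only branches attaining the maximum in (6) carry weight. Each of $\omega_k,\omega'_k,w$ minimizes its own term, and $\sum\nu_kc=0$ within each color.

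Let $O_k(z)$ be the minimum of $p\cdot\Phi_0\circ\dots\circ\Phi_{k-1}(z)$ over the private variables. This function is nondecreasing and is the same in every copy $j\ge k$. For a tight flow, the first $k$ summands of (S3) give
$$p\cdot M^j=O_k(z_k),\qquad O_k(z)\ge O_k(z_k)+p_k\cdot(z-z_k)\quad\text{for all }z. \tag{S4}$$

### S7.2 The Shared Variables

For each $k\le N$, minimize $p\cdot M^k$ alone. The minimization is over $u^k$, the private variables of copy $k$, and $(s^k,h^k)$ if $k<N$. Since $O_k$ is nondecreasing, we can choose a minimizer whose innermost vector $z^\circ=\hat L(u^\circ)+\tau E^k(s^\circ,h^\circ)$ is Pareto minimal among such vectors. We call this the *$k$-th reference solution*. Let $p_k^\circ$ be the last vector of a tight flow for it.

By convexity, $z^\circ$ minimizes $\bar p\cdot z$ among innermost vectors for some $\bar p\in\Delta$. When $p_k^\circ\ne0$, we take $\bar p=p_k^\circ/|p_k^\circ|$. The choices in Section 3.4 imply that $u^\circ$ is $\sigma_N$-optimal for $\bar p$ and that $\bar p\cdot z^\circ\le H(\bar p)+\sigma_N$. For $k<N$, the pair $(s^\circ,h^\circ)$ is accurate for $\bar p$ by (5).

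**Lemma S5.** *Let $k<N$. If $p_k^\circ\ne0$, the actual $(s^k,h^k)$ is accurate for $\bar p$. If $p_k^\circ=0$, the actual value of $p\cdot M^N$ is $O_k(z^\circ)$.*

*Proof.* We first construct a competitor. Leave the copies $j<k$ unchanged, and use the reference solution in copy $k$. In each layer beyond $k$, move $s$ to a point where all $\mu_i$ vanish. In each copy $j>k$, use $u^\circ$ and the reference private variables for layers before $k$. In the remaining layers, set $\omega=\omega'=0$ and all $v=0$.

For each $i$ in layer $k$ with $\mu_i(s^\circ)>0$, we have $\bar p\in U_i$ by (2) and (L1). By (P1), we can choose $w_{[i]}$ so that $A(w_{[i]})\le L_y(u^\circ)$ on its pieces. Every other piece in layers $k$ and beyond has $\hat\pi_i=-K$. Working outwards through (6) gives $z_k\le L(u^\circ)-\delta_k\le z^\circ$. So at the competitor, every copy $j\ge k$ has value at most $O_k(z^\circ)$.

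At the actual values, (S4) for the reference solution and (7) give
$$p\cdot M^k\ge O_k(z^\circ)+\tau\,p_k^\circ\cdot\big(E^k(s^k,h^k)-E^k(s^\circ,h^\circ)\big),$$
$$p\cdot M^j\ge O_k(z^\circ)-2|p_k^\circ|\qquad(j>k).$$
Comparing the weighted sums yields
$$\tau\,p_k^\circ\cdot\big(E^k(s^k,h^k)-E^k(s^\circ,h^\circ)\big)\le\frac{2\vartheta}{1-\vartheta}|p_k^\circ|\le\tau\zeta_k|p_k^\circ|.$$
If $p_k^\circ\ne0$, apply (5). If $p_k^\circ=0$, every copy $j\ge k$ has actual value at least $O_k(z^\circ)$, and the comparison forces equality. ∎

### S7.3 One Layer

**Lemma S6.** *Let $k<N$ and $p_k^\circ\ne0$. Consider values of the variables in a copy $j>k$, with a tight flow. Write $u=u^j$ and $q=p_{k+1}$, and assume that $q\cdot z_{k+1}\le H(q)+\sigma_{k+1}|q|$. Then:*

*(a) $p_k\cdot z_k\le H(p_k)$;*

*(b) if $\psi(u)\in\gamma(q)$, then $\psi(u)\in\gamma(p_k)$;*

*(c) if $p_k^\circ\in Z_k$ and $q\ne0$, then $q\in Z_{k+1}$.*

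*Proof.* We may assume $p_k\ne0$. All unindexed objects belong to layer $k$. By Lemma S5, the actual $(s,h)$ is accurate for $\bar p$. Recall also that $z_{k+1}\ge L(u)-\sigma$.

*Step 1: only regions with $\mu_i(s)>0$ carry weight.* Within a color, the weights are a nonnegative combination of vertices of the polytope defining $\nu_{\min}$. Each piece carrying weight attains the maximum in (6), and that maximum is at least $-\lambda\ge-1$.

Suppose one of these vertices used a piece with $\mu_i(s)=0$. Averaging over the vertex cancels $v$ and gives $-1\le\max|A(w)|-K\nu_{\min}$, contrary to the choice of $K$. So at most one region of each color carries weight.

*Step 2: an upper bound.* Suppose $\tilde u$ is $\varepsilon_i$-optimal for a point of $U_i$, for every $i$ with $\mu_i(s)>0$. The two terms of (S3) involving $\hat\alpha$ are nonpositive, since zero is feasible for $\omega$ and $\omega'$. By (P1) and the optimality of each $w$, we have $\sum\nu_kA(w)\le(p_k-q)\cdot L(\tilde u)$. Together with the assumption on $q$, this gives
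$$p_k\cdot z_k\le p_k\cdot L(\tilde u)-\delta|p_k|. \tag{S5}$$

*Step 3: both $p_k$ and $q$ stay near the selected fiber.* By (2) and (L1), we may take $\tilde u=u^\circ$ in (S5). Hence $p_k\cdot(z_k-z^\circ)\le0$. Adding (S4) for the present flow and for the reference flow gives $(p_k-p_k^\circ)\cdot(z_k-z^\circ)\ge0$. It follows that
$$\bar p\cdot z_k\le\bar p\cdot z^\circ\le H(\bar p)+\sigma .$$
On the other hand, accuracy and the first branch of (6) give
$$\bar p\cdot z_k\ge H(\bar p)-2\delta-3\sigma+\tfrac\eta2(\|\omega\|+\|\omega'\|).$$
By (4), $\|\omega\|+\|\omega'\|\le\beta/2$.

Let $x=p_k/|p_k|$. The vector $\omega$ minimizes $x\cdot\hat\alpha$, so it minimizes $x\cdot\alpha$ to within $\sigma$. It can be moved a distance $\beta/2$ in the direction of $\nabla(x\cdot J)(s)$ without leaving its box. Therefore
$$\tfrac\beta2\big(\|\nabla(x\cdot J)(s)\|-\eta\big)\le\sigma .$$
By (4) the gradient has norm at most $2\eta$, and (2) gives $\|\bar s(p_k)-s\|\le\eta$. The same argument with $\omega'$ gives $\|\bar s(q)-s\|\le\eta$ when $q\ne0$.

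In particular, $p_k\in U_i$ whenever $\mu_i(s)>0$. We may now let $\tilde u$ in (S5) run through a minimizing sequence for $p_k$. This proves (a).

*Step 4: the decision is correct.* By (a) and (7), $u$ is $\lambda$-optimal for $p_k$. Let region $i$ carry weights with marginal $x^i\ne0$. Each of its pieces satisfies
$$z_{k,y}\ge A(w)+c\cdot v+\big(\hat\alpha_y(\omega)+\hat\pi_i-\delta\big),$$
with equality if it carries weight. Sum these equalities against the weights, and use (P1) with the optimality of $w$. We obtain
$$x^i\cdot z_k\le x^i\cdot L(u)+|x^i|(\max|\alpha|+\hat\pi_i).$$
By (7), $\hat\pi_i\ge-3\lambda/2$. The term in parentheses in the first display thus has absolute value at most $3\lambda\le\varepsilon_i$.

All hypotheses of (P2) now hold for $p_k$ and $z_k$. So $x^i\cdot\ell(\psi(u))\le x^i\cdot\ell(r)$ for every $r\in\gamma(p_k)$. If $\psi(u)\in\gamma(q)$, the same inequality holds for $q$. Since $p_k=q+\sum_ix^i$, part (b) follows.

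*Step 5: the remainder is less degenerate.* Under the assumptions of (c), Step 3 and (L2) give an index $i$ with $\mu_i(s)=1$ and $\mu_i(\bar s(q))\ge1/2$. Accuracy gives $\hat\pi_i\ge-\sigma$. For $y\in\operatorname{supp}q$, the first branch of (6) attains the maximum, so
$$\Lambda_y^i(w_{[i]},v_{[i]})\le z_{k+1,y}+\hat\alpha_y(\omega')-\delta+\sigma .$$
This also covers the constant $-1$ in the definition of $\Lambda^i$, because the right side is at least $-\lambda$. Summing against $q$ gives
$$H_i(q)\le H(q)+(2\sigma-\delta)|q|\le\hat H(q)-\tfrac\delta2|q|.$$
Hence $q\in Z_{k+1}$. ∎

### S7.4 Completion of the Proof

We have $p_0^\circ=p\in Z_0$. Suppose $k<N$ and $p_k^\circ$ is nonzero and lies in $Z_k$. The $(k+1)$-th reference solution satisfies the hypothesis of Lemma S6. So $p_{k+1}^\circ$ is either zero or in $Z_{k+1}$. Since $Z_N=\emptyset$, there is a first $k^*\le N$ with $p_{k^*}^\circ=0$.

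The actual value of $p\cdot M^N$ equals the value of the $k^*$-th reference solution. For $k^*<N$ this is Lemma S5. For $k^*=N$ it holds because $u^N$ and the private variables of copy $N$ occur in no other copy.

Extend the flow of that reference solution by zeros to copy $N$. For this flow, (S3) involves only layers before $k^*$, and its minimum is the reference value. The flow is therefore tight for the actual values in copy $N$.

Now apply Lemma S6 to this flow for $k=k^*-1,\dots,0$. At the start $q=0$, so the hypothesis holds and $\gamma(q)=\mathcal R$. At each later step, part (a) supplies the hypothesis, and part (b) carries the decision outwards. We conclude that $\psi(u^N)\in\gamma(p_0)=\gamma(p)$. ∎

## S8 Proof of Proposition 4

Write $\theta$ for the argument of $M$, and put $e_p(\theta)=p\cdot M(\theta)-\min p\cdot M$. The minimal risks of both $M$ and $\ell$ are piecewise linear in $p$. Subdivide $\Delta$ into finitely many polytopes on which both are linear, and let $\mathcal V$ be the set of their vertices.

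For each nonempty $\mathcal V'\subseteq\mathcal V$, the nonnegative polyhedral function $\max_{x\in\mathcal V'}e_x$ attains its minimum. Choose $\epsilon>0$ below all of these minima that are positive. For any $\theta$, the vertices in $\mathcal V(\theta)=\{x\in\mathcal V:e_x(\theta)<\epsilon\}$ then have a common surrogate minimizer. By hypothesis, they have a common Bayes decision. Let $\varphi(\theta)$ be such a decision, chosen as a function of $\mathcal V(\theta)$, so that $\varphi$ is measurable.

With $C=\max_{r,y}\ell_y(r)/\epsilon$, the inequality
$$p\cdot\ell(\varphi(\theta))-\min_rp\cdot\ell(r)\le C\,e_p(\theta)$$
holds at every $p\in\mathcal V$. Both sides are linear in $p$ on each polytope, so it holds throughout $\Delta$. This implies calibration. Taking $p$ to be the conditional distribution of $Y$ given $X$, setting $\theta=f(X)$, and integrating gives the excess risk bound. ∎
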